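\documentclass{siamart190516}
\usepackage{amsmath,amssymb,bm}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\bA}{{\bm A}}\newcommand{\bB}{{\bm B}}\newcommand{\bC}{{\bm C}}
\newcommand{\bD}{{\bm D}}\newcommand{\bE}{{\bm E}}\newcommand{\bF}{{\bm F}}
\newcommand{\bG}{{\bm G}}\newcommand{\bH}{{\bm H}}\newcommand{\bI}{{\bm I}}
\newcommand{\bK}{{\bm K}}\newcommand{\bL}{{\bm L}}\newcommand{\bM}{{\bm M}}
\newcommand{\bN}{{\bm N}}\newcommand{\bP}{{\bm P}}\newcommand{\bQ}{{\bm Q}}
\newcommand{\bR}{{\bm R}}\newcommand{\bS}{{\bm S}}\newcommand{\bT}{{\bm T}}
\newcommand{\bU}{{\bm U}}\newcommand{\bV}{{\bm V}}\newcommand{\bW}{{\bm W}}
\newcommand{\bX}{{\bm X}}\newcommand{\bY}{{\bm Y}}\newcommand{\bZ}{{\bm Z}}
\newcommand{\bPi}{{\bm \Pi}}\newcommand{\bGamma}{{\bm \Gamma}}
\newcommand{\bLambda}{{\bm \Lambda}}
\newcommand{\bb}{{\bm b}}\newcommand{\bu}{{\bm u}}
\newcommand{\bx}{{\bm x}}\newcommand{\by}{{\bm y}}
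\newcommand{\cR}{{\cal R}}\newcommand{\cB}{{\cal B}}
\newcommand{\tO}{\widetilde O}\newcommand{\ii}{{\rm i}}
\newcommand{\trace}{{\rm trace}}

\begin{document}

\title{Diagonalizing a Hermitian pencil for all parameter values at nearly the cost of one, with application to quasi-linear matrix equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The matrix equation $\bA\bX+\bX\bB+f(\bX)\bC=\bD$ with $f(\bX)=\trace(\bH\psi(\bX))$ reduces to a scalar equation that involves the spectral decomposition of $\bM+r\bN$ for varying $r$. For Hermitian $\bM,\bN$ of order $n$, we compute an implicit form of these decompositions for all real $r$ in $\tO(n^\omega)$ operations, with relative backward error $\epsilon$ and probability at least $1-\epsilon$. Here $\omega$ is the exponent of matrix multiplication, $\tO$ hides powers of $\log(n/\epsilon)$, and operations are counted in exact real arithmetic. Afterwards, for any $r$, an eigenvalue costs $\tO(1)$ operations, $f(\bM+r\bN)$ costs $\tO(n)$ operations and $n$ scalar values of $\psi$, and a product with the eigenvector matrix costs $\tO(n^2)$ operations. No assumption is made on spectral gaps. We also obtain nearly cubic methods for a class of three-term linear matrix equations and for right definite two-parameter eigenvalue problems.
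\end{abstract}

\section{The problem}
Porcelli and Simoncini \cite{PS} introduced the quasi-linear matrix equation
\begin{equation}\label{eqn:main}
\bA\bX+\bX\bB+f(\bX)\bC=\bD,
\end{equation}
where $f$ is scalar valued and ${\cal L}:\bX\mapsto\bA\bX+\bX\bB$ is invertible. With $\bM={\cal L}^{-1}(\bD)$ and $\bN=-{\cal L}^{-1}(\bC)$, its solutions are the matrices $\bM+r\bN$ such that
\begin{equation}\label{eqn:scalar}
r=f(\bM+r\bN).
\end{equation}
If $f$ is a function of one linear functional, two numbers computed from $\bM$ and $\bN$ determine (\ref{eqn:scalar}), and the iteration needs no more matrix work. For $f(\bX)=\trace(\bH\psi(\bX))$, with $\psi$ a matrix function, no such reduction is available in \cite{PS}, and each step evaluates $\psi$ at a new dense matrix.

The obstacle is a basic one. In general no similarity transformation triangularizes both $\bM$ and $\bN$. For the same reason there is no condensed form for the systems $(\bM+r\bN+\zeta\bI)\bx=\bb$ with two varying parameters, which arise when a third term is added to the Sylvester equation.

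We show that for Hermitian $\bM,\bN$ of order $n$ the whole family $\bM+r\bN$, $r\in\RR$, can nevertheless be diagonalized at the cost of a single dense eigenvalue problem, up to logarithmic factors. A randomized method uses $\tO(n^\omega)$ operations and stores $\tO(n^2)$ numbers. With probability at least $1-\epsilon$ it then delivers, for every $r$ and with relative backward error $\epsilon$,
\begin{itemize}
\item any eigenvalue of $\bM+r\bN$ in $\tO(1)$ operations;
\item $\trace(\bH\psi(\bM+r\bN))$ in $\tO(n)$ operations and $n$ scalar values of $\psi$, for $\bH$ given in advance and any $\psi$;
\item the product of the eigenvector matrix, or its adjoint, with a vector in $\tO(n^2)$ operations.
\end{itemize}
The precise statement, which also covers matrix polynomials, is Theorem~\ref{th:main}. The Hermitian hypothesis holds in (\ref{eqn:main}) if $\bB=\bA^*$ and $\bC,\bD$ are Hermitian. It also holds for the transformed matrices in the convergence theorems of \cite[section 4]{PS}.

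The method rests on a structural property of eigenvectors. Group the eigenvalue indices into blocks of $h$, and call a block together with an interval of values of $r$ a tile. We prove that, after a tiny perturbation and on a fine grid, $\tO((n/h)^2)$ tiles cover all eigenpairs, and that the eigenvectors of each tile lie very close to one subspace of dimension $\tO(h)$. Halving $h$ multiplies the bound on the number of tiles by four and divides the cost of a dense operation by $2^\omega$. The difficulty is that eigenvalues may travel in tight bundles along curved paths, while others cross them. We follow the bundles with an algebraic curve obtained by polynomial partitioning \cite{GK}, and we bound the motion of the eigenvectors by the Riesz mass of a subharmonic function.

Projection onto eigenvectors from several parameter values is the principle of reduced basis methods; see, e.g., \cite{SK,MMG,HN}. These target a few eigenvalues, and exponential error bounds such as those in \cite{Sri} depend on a gap around the selected cluster. The block Krylov method of \cite{KV}, adapted to polynomial entries, gives $\det(\lambda\bI-\bM-r\bN)$ in about $n^{3.2}$ operations with classical multiplication, and in about $n^{2.7}$ with the fast multiplication used there. This polynomial has of the order of $n^2$ coefficients and does not supply eigenvectors; we do not compute it. Our nested tiles are modelled on butterfly algorithms \cite{MB} and hierarchical cuttings \cite{Cha}. We know of no earlier method with the costs listed above.

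Matrices and vectors are set in bold, $\|\cdot\|$ is the spectral norm, and the constants in $O(\cdot)$ are absolute. Exact arithmetic operations, square roots, comparisons and uniform random draws have unit cost. We fix any $\omega\in(2,3]$ such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations; the classical value is $\omega=3$. We use two known results. First, for a Hermitian matrix of order $n$ and norm at most one, the spectral decomposition of a Hermitian matrix at distance at most $\varsigma$ can be computed deterministically in $n^\omega\log^{O(1)}(n/\varsigma)$ operations \cite{Sob}. Second, the determinant of a matrix polynomial of order $n$ and degree $t$ can be computed in $n^\omega t\log^{O(1)}(nt)$ operations \cite{LNZ}.

\section{The structure of the spectrum. Separating curves}\label{sec:curves}
Let $\bT(r)$ be a matrix polynomial of order $n$ and degree at most $p$, with $p\ge1$. We assume that it is Hermitian for real $r$ and that $\|\bT(r)\|\le1$ on $[-1,1]$. Its eigenvalues $\lambda_1(r)\le\dots\le\lambda_n(r)$ are Lipschitz functions on $[-1,1]$. We set $\lambda_i=-\infty$ for $i<1$ and $\lambda_i=+\infty$ for $i>n$.

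In this section and the next, we fix a finite set $\cR\subset[-1,1)$ and numbers $0<\delta\le\gamma\le1/2$ such that
\begin{equation}\label{eqn:gap}
|r-r'|\ge\gamma\quad(r\ne r'\in\cR),\qquad
\lambda_{i+1}(r)-\lambda_i(r)\ge\gamma\quad(r\in\cR,\ 1\le i<n).
\end{equation}
All bounds will depend only on $\ell=p+\log_2(1/\delta)$, so that a tiny perturbation can later be used to enforce (\ref{eqn:gap}). Note that $\log(n|\cR|)=O(\ell)$. For $r\in\cR$, $\bx_i(r)$ is a unit eigenvector for $\lambda_i(r)$.

For a divisor $h$ of $n$ and $1\le a\le n/h$, let
$$
\cB_a=\{(a-1)h+1,\dots,ah\},\qquad S_a(r)=[\lambda_{(a-1)h+1}(r),\lambda_{ah}(r)].
$$
From now on an \emph{interval} is a half-open interval of length greater than $\gamma/2$ obtained from $[-1,1)$ by repeated bisection. There are $O(\ell)$ lengths, and the shortest intervals contain at most one point of $\cR$. A \emph{pair} $(a,J)$ consists of a block index and an interval that meets $\cR$.

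\begin{lemma}\label{lem:bezout}
Let $g(r,\lambda)$ be a nonzero real polynomial of total degree $d$. For all but finitely many real $\tau$, the equation $g(r,\lambda_i(r)-\tau)=0$ has at most $npd$ solutions $(i,r)$ with $r\in[-1,1]$.
\end{lemma}

\begin{proof}
The product $\prod_i g(r,\lambda_i(r)-\tau)=\det g(r,\bT(r)-\tau\bI)$ is a polynomial in $r$ of degree at most $npd$. At a real point where $g(r,\cdot)\not\equiv0$, it is nonzero for all but finitely many $\tau$. The factors are Lipschitz, so a point where $k$ of them vanish is a zero of multiplicity at least $k$.
\end{proof}

We use polynomial partitioning in the following form \cite[Theorem 4.1 and its proof]{GK}. For a finite set ${\cal P}\subset\RR^2$ and $t\ge1$, there are nonzero real polynomials $g_1,\dots,g_t$, with degrees summing to $O(2^{t/2})$, such that each of their $2^t$ strict sign patterns is taken by at most $2^{-t}|{\cal P}|$ points of ${\cal P}$.

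\begin{proposition}\label{prop:cut}
There is a square-free real polynomial $g(r,\lambda)$, of positive degree in $\lambda$ and total degree $d=O(\ell^2n/h)$, such that $g(r,\cdot)$ has a zero in $S_a(r)$ for all $a$ and all $r\in\cR$.
\end{proposition}

\begin{proof}
Say that a polynomial cuts $(a,r)$ if it vanishes somewhere on $\{r\}\times S_a(r)$. Given a set of couples $(a,r)$, partition the points $(r,\lambda_{ah}(r))$, and let $\hat g=g_1\cdots g_t$. If $\hat g$ does not cut $(a,r)$, then the $h$ points $(r,\lambda_i(r))$, $i\in\cB_a$, have the same strict sign pattern.

Let $n_i$ be the number of strict patterns taken by $(r,\lambda_i(r))$ for $r\in\cR$. These patterns persist when $\lambda_i$ is replaced by $\lambda_i-\tau$ with $\tau$ small, and a change of pattern along this curve requires a zero of $\hat g$. By Lemma~\ref{lem:bezout}, $\sum_i n_i\le n+np\deg\hat g$. Hence only $O(2^{t/2}pn/h)$ patterns are taken by $h$ or more curves, and the fraction of uncut couples is $O(2^{-t/2}pn/h)$. This is at most $1/2$ for a suitable $t$ with $2^{t/2}=O(pn/h)$.

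After $O(\ell)$ repetitions on the remaining couples, all are cut. We multiply the polynomials of all rounds, and the factor $\lambda$, and take the square-free part.
\end{proof}

We fix this $g$, and denote by $g_0(r)$ its leading coefficient in $\lambda$. We also fix $\beta\in[2,3]$ with $g(\cdot,\pm\beta)\not\equiv0$. The resultant of $g$ and $\partial_\lambda g$ with respect to $\lambda$ is a nonzero polynomial of degree at most $2d^2$.

For an interval $J$, let $\Delta_J$ and $\Delta_J'$ be the open complex discs about its midpoint with radii $25|J|$ and $|J|$. Both families are nested like the intervals, and a point lies in at most 50 discs $\Delta_J$ of a given size. A \emph{branch} on $\Delta_J$ is a holomorphic function $\mu$ such that $\mu(z)$ is a simple root of $g(z,\cdot)$ for every $z\in\Delta_J$. Distinct branches never meet. In particular, a branch that is real at one real point equals $\overline{\mu(\bar z)}$, and so is real at all real points. We then call it real.

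Choose $r_J\in J\cap\cR$ for each $J$ that meets $\cR$. The pair $(a,J)$ is \emph{tame} if some real branch $\mu$ on $\Delta_J$ omits the values $\pm\beta$ and satisfies $\mu(r_J)\in S_a(r_J)$ and
\begin{equation}\label{eqn:tame}
\lambda_{(a-2)h+1}(r)\le\mu(r)\le\lambda_{(a+1)h}(r),\qquad r\in J.
\end{equation}
We attach one such branch to each tame pair. For a given $J$ these branches are distinct, because the sets $S_a(r_J)$ are disjoint.

\begin{proposition}\label{prop:tame}
All but $O(\ell^5(n/h)^2)$ pairs are tame.
\end{proposition}

\begin{proof}
We count the exceptions among intervals of one length. Only $O(d)$ discs $\Delta_J$ contain a zero of $g_0(z)g(z,\beta)g(z,-\beta)$, and they account for $O(dn/h)$ pairs. For every other pair, choose a root of $g(r_J,\cdot)$ in $S_a(r_J)$.

The zero set of $g$ over $\Delta_J$ is then a finite branched covering. Its connected components with one sheet are graphs of branches. Consider a component with $k\ge2$ sheets, having $k-e(z)$ distinct points over $z$. It is connected and has the homotopy type of a graph, so its Euler characteristic $k-\sum_z e(z)$ is at most one. Thus $\sum_z e(z)\ge k/2$. The sum of $e(z)$ over all components is the corank of the Sylvester matrix of $g(z,\cdot)$ and $\partial_\lambda g(z,\cdot)$, which is at most the order of the resultant at $z$. Therefore the number of chosen roots not lying on a branch is at most twice the number of zeros of the resultant in $\Delta_J$. The sum over $J$ is $O(d^2)$.

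The remaining roots lie on real branches that omit $\pm\beta$. If such a branch violates (\ref{eqn:tame}), then $\lambda_i-\mu$ takes both strict signs on $J$, either for all $i\in\cB_{a+1}$ or for all $i\in\cB_{a-1}$. For small $\tau$ this gives $h$ solutions of $g(r,\lambda_i(r)-\tau)=0$. Different pairs give different solutions, since either their intervals or their branches are disjoint. By Lemma~\ref{lem:bezout}, there are at most $npd/h$ such pairs.

The three counts are $O(\ell^4(n/h)^2)$, and there are $O(\ell)$ lengths.
\end{proof}

\section{The structure of the spectrum. Eigenvector spaces}\label{sec:spaces}
To select the eigenvectors between two branches, we use a rational approximation of the sign function of Newman's type \cite{New}. For $0<\varsigma\le1/10$ there are $\alpha\in(0,1]$ and $O(\log^2(1/\varsigma))$ numbers $\eta_j>0$ such that
\begin{equation}\label{eqn:sign}
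s(x)=\alpha\sum_j\frac{\eta_jx}{x^2+\eta_j^2}
=\frac\alpha2\sum_j\left(\frac1{x/\eta_j+\ii}+\frac1{x/\eta_j-\ii}\right)
\end{equation}
satisfies $|s|\le2$ on $\RR$ and $|s(x)-{\rm sign}(x)|\le\varsigma$ for $\varsigma\le|x|\le1/\varsigma$. Indeed, one applies the trapezoidal rule to
${\rm sign}(x)=\frac2\pi\int_\RR xe^t(x^2+e^{2t})^{-1}dt$.
The integrand is a translate of $\pm\frac12\,{\rm sech}\,t$, so a step of order $1/\log(1/\varsigma)$ and a range $|t|=O(\log(1/\varsigma))$ suffice. In this section $\varsigma$ is a small constant times $\delta/\ell^2$, and (\ref{eqn:sign}) has $O(\ell^2)$ terms.

Each term of (\ref{eqn:sign}) gives a resolvent, which may have poles very close to the real axis. The next lemma removes them by a correction of low rank.

\begin{lemma}\label{lem:local}
Let $\bZ(z)$ be an $n\times n$ matrix function, holomorphic near the closed unit disc, with $\bZ(0)$ Hermitian. Set
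$$
u=\log\det(\bI+\bZ^*\bZ),\qquad
\kappa=\frac1{2\pi}\int_0^{2\pi}u(e^{\ii t})\,dt-u(0).
$$
For either sign there is a holomorphic $\bE(z)$ with $\|\bE(z)\|\le4$ on $|z|\le1/12$, such that $(\bZ(z)\pm\ii\bI)^{-1}-\bE(z)$ has rank at most $\kappa$ wherever the inverse exists.
\end{lemma}

\begin{proof}
A matrix function on the unit circle that is bounded and uniformly positive definite can be written as $\bGamma^*\bGamma$, with $\bGamma$ and $\bGamma^{-1}$ bounded and holomorphic in the disc \cite{WM}. Apply this to $\bI+\bZ^*\bZ$. Since $\log|\det\bGamma|$ is harmonic and bounded, $\log|\det\bGamma(0)|^2$ is the mean of $u$. The matrix
$$
\bY=\begin{bmatrix}\bI\\ \bZ\end{bmatrix}\bGamma^{-1}
$$
has orthonormal columns on the circle, so $\|\bY\|\le1$ in the disc. Hence $\|\bGamma^{-1}\|\le1$, and $\bS=(\bZ\pm\ii\bI)\bGamma^{-1}$ satisfies $\|\bS\|\le\sqrt2$.

As $\bZ(0)$ is Hermitian, $\bS(0)^*\bS(0)=\bY(0)^*\bY(0)$. This matrix has norm at most one and determinant $e^{-\kappa}$. Thus at most $\kappa/\log4\le\kappa$ singular values of $\bS(0)$ are below $1/2$. We raise them to $1/2$ by adding a constant matrix $\bS_0$ of rank at most $\kappa$. By the Schwarz lemma, $\|\bS(z)-\bS(0)\|\le2\sqrt2|z|<1/4$ for $|z|\le1/12$. Therefore $\bE=\bGamma^{-1}(\bS+\bS_0)^{-1}$ has norm at most 4 there, and
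$$
(\bZ\pm\ii\bI)^{-1}-\bE=\bGamma^{-1}\bS^{-1}\bS_0(\bS+\bS_0)^{-1}.
$$
\end{proof}

The ranks of these corrections can be summed over all branches and all scales. We refer to \cite{Ran} for the facts on subharmonic functions used below.

\begin{lemma}\label{lem:sum}
For each interval $K$ and each real branch $\mu$ on $\Delta_K$, there are a number $\kappa(K,\mu)\ge0$ and a holomorphic matrix function on $\Delta_K'$, of norm $O(\ell^2)$, that differs from $s(\bT(r)-\mu(r)\bI)$ by a matrix of rank at most $\kappa(K,\mu)$ at each $r\in K$. Moreover,
$$
\sum_{K,\mu}\kappa(K,\mu)=O(\ell^3npd).
$$
\end{lemma}

\begin{proof}
Fix one of the numbers $\eta=\eta_j$, and define on $\CC^2$
$$
u(z,\lambda)=\log\det\left(\bI+\eta^{-2}(\bT(z)-\lambda\bI)^*(\bT(z)-\lambda\bI)\right)\ge0.
$$
By the Cauchy--Binet formula, $u$ is the logarithm of a sum of squared moduli of polynomials. Hence $u(z,\mu(z))$ is subharmonic for every holomorphic $\mu$. Let
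$$
v(z)=2n\log|g_0(z)|+\sum_{\lambda:\,g(z,\lambda)=0}u(z,\lambda).
$$
Away from finitely many points the roots are locally holomorphic, so $v$ is subharmonic there. Up to additive constants that depend on the data, we have
$$
u(z,\lambda)\le2np\log(1+|z|)+2n\log^+|\lambda|,\qquad
\log|g_0(z)|+\sum_\lambda\log^+|\lambda|\le d\log(1+|z|).
$$
The second estimate is Landau's bound of the Mahler measure of $g(z,\cdot)$ by the norm of its coefficients. Thus $v(z)\le4npd\log(1+|z|)+{\rm const}$. It follows that $v$ extends to a subharmonic function on $\CC$, whose Riesz measure $\rho$ has total mass at most $4npd$.

On $\Delta_K$, the function $v$ remains subharmonic, by the same argument, if the terms $u(z,\mu(z))$ of the real branches are omitted. The Riesz measures of these terms therefore have sum at most $\rho$.

For $x\in K$, apply Lemma~\ref{lem:local} to $(\bT-\mu\bI)/\eta$ on the disc with center $x$ and radius $24|K|$. The resulting functions $\bE$ are defined on $\Delta_K'$. By Jensen's formula, the sum of the numbers $\kappa$ over all real branches is at most
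$$
\int\log^+\frac{24|K|}{|z-x|}\,d\rho(z).
$$
The mean of the integrand over $x\in K$ is $O(1)$, and it vanishes for $z\notin\Delta_K$. We can thus choose $x$ so that the integral is $O(\rho(\Delta_K))$. The sum over all $K$ is then $O(\ell npd)$. Adding the $O(\ell^2)$ terms of (\ref{eqn:sign}) completes the proof.
\end{proof}

We can now state the structural result.

\begin{theorem}\label{th:structure}
Assume (\ref{eqn:gap}). There is an absolute constant $c\ge1$ such that, for every divisor $h$ of $n$, all but $O(\ell^7(n/h)^2)$ pairs $(a,J)$ have the following two properties.

i) There is a real polynomial $\mu$ of degree at most $c\ell$, with $|\mu|\le c$ on $J$, such that
$$
\lambda_{(a-2)h+1}(r)-\delta\le\mu(r)\le\lambda_{(a+1)h}(r)+\delta,\qquad r\in J\cap\cR.
$$

ii) There is a subspace of dimension at most $c\ell h$ whose distance from $\bx_i(r)$ is at most $\delta$ for all $i\in\cB_a$ and $r\in J\cap\cR$.

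Both properties hold whenever $J$ contains a single point of $\cR$.
\end{theorem}

\begin{proof}
The last claim is clear. If $(a,J)$ is tame, its branch omits $\pm\beta$ and satisfies $|\mu(r_J)|\le1$. By Schottky's theorem it is bounded on $\Delta_J'$ by an absolute constant, and its Taylor polynomial of degree $O(\ell)$ gives (i).

For a tame pair with branch $\mu$, let $k(a,J)=\sum_{K\subseteq J}\kappa(K,\mu)$. Among the pairs with intervals of one length, each term $\kappa(K,\mu)$ is used at most once. By Lemma~\ref{lem:sum}, $\sum k(a,J)=O(\ell^4npd)$. Hence $k(a,J)>h$ for only $O(\ell^4npd/h)=O(\ell^7(n/h)^2)$ pairs. In view of Proposition~\ref{prop:tame}, it suffices to prove (ii) when those of the pairs $(a\pm2,J)$ that exist are tame and have $k(a\pm2,J)\le h$.

Let $\mu_\pm$ be their branches, which satisfy $|\mu_\pm|<3$ on $J$, and set
$$
\bF(r)=\tfrac12\left(s(\bT(r)-\mu_-(r)\bI)-s(\bT(r)-\mu_+(r)\bI)\right).
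$$
If $a-2<1$, the first value of $s$ is replaced by $\bI$. If $a+2>n/h$, the second is replaced by $-\bI$. For $r\in J\cap\cR$ we have $\bF(r)\bx_i(r)=\varphi_i\bx_i(r)$. By (\ref{eqn:gap}) and (\ref{eqn:tame}), $|\varphi_i-1|\le\varsigma$ for $i\in\cB_a$, and $|\varphi_i|\le\varsigma$ outside the blocks $\cB_{a-3},\dots,\cB_{a+3}$. In particular, $\bF(r)$ is within $\varsigma$ of a matrix of rank at most $7h$.

For each interval $K\subseteq J$, Lemma~\ref{lem:sum} gives a holomorphic $\bF_K$ on $\Delta_K'$, of norm $O(\ell^2)$, such that
$$
{\rm rank}(\bF(r)-\bF_K(r))\le k_K\quad(r\in K),\qquad\sum_{K\subseteq J}k_K\le2h.
$$
For $r\in J\cap\cR$, let $J=K_0\supset\dots\supset K_t$ be the intervals in $J$ that contain $r$, so that $t=O(\ell)$. Then
\begin{equation}\label{eqn:tele}
\bF(r)=\bF_J(r)+\sum_{j=1}^t\left(\bF_{K_j}(r)-\bF_{K_{j-1}}(r)\right)+\left(\bF(r)-\bF_{K_t}(r)\right).
\end{equation}

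We use the following observation. Let $\bG$ be holomorphic on $\Delta_K'$, of norm $O(\ell^2)$, and within $\varsigma$ of a matrix of rank at most $k$ at each point of $K\cap\cR$. Then some orthogonal projector $\bP$ of rank $O(\ell k)$ satisfies $\|(\bI-\bP)\bG(r)\|=O(\ell\varsigma)$ on $K\cap\cR$. Indeed, $\bG$ is within $\varsigma$ on $K$ of a Taylor polynomial of degree $e=O(\ell)$. Choose $e+1$ nodes in $K\cap\cR$ that maximize the modulus of the Vandermonde determinant, or all points if there are fewer. The Lagrange polynomials of these nodes are bounded by one on $K\cap\cR$. Hence the ranges of the low rank matrices at the nodes span a suitable space.

We apply this to $\bF_J$ with $k=7h+k_J$. We also apply it to $\bF_K-\bF_{K'}$ with $k=k_K+k_{K'}$, for every $K\subsetneq J$ with parent interval $K'$. Finally, each shortest interval $K$ contains at most one $r\in\cR$, and we take the range of $\bF(r)-\bF_K(r)$, of dimension at most $k_K$. The sum of all these spaces has dimension $O(\ell)(7h+\sum_Kk_K)=O(\ell h)$. By (\ref{eqn:tele}), its distance from $\bF(r)\bx_i(r)$ is $O(\ell^2\varsigma)$. For $i\in\cB_a$, the same then holds for $\bx_i(r)$, and the choice of $\varsigma$ gives (ii).
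\end{proof}

We call a pair with these two properties \emph{regular}. The polynomial $g$ is needed only in the proof. The procedure below finds separating polynomials and subspaces directly.

\section{The computational procedure}\label{sec:alg}
We now drop assumption (\ref{eqn:gap}). Let $0<\epsilon\le1/2$ and $L=p+\log_2(n/\epsilon)$. The symbol $\tO$ hides a fixed power of $L$. A matrix $\bH$ of order $n$ may be given together with $\bT$.

We first replace $\bT$ by $\frac14\bT\oplus\frac34\bI$, and $\bH$ by $\bH\oplus{\bm0}$, so that the order, still denoted by $n$, is a power of two and at least 16. As in \cite{BGKS}, we then create gaps by a random perturbation. We add to $\bT$ a constant diagonal matrix with independent entries, uniform in $[0,\epsilon/16]$. The norm remains at most one, and the eigenvalues of the first diagonal block remain below those of the second.

Let $q$ be the least power of two with $q\ge100p^2/\epsilon$, and set
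$$
r_j=\cos(2\pi j/q),\qquad\cR=\{r_j:0<j<q/2\}.
$$
By Markov's inequality $\|\bT'\|\le p^2$, so rounding $r\in[-1,1]$ to $\cR$ changes the original matrix by less than $\epsilon/10$.

For any Hermitian matrix perturbed as above, the probability of having two eigenvalues in a given segment of length $t$ is at most $\frac12(16nt/\epsilon)^2$; this is the Minami estimate \cite[Corollary 2.4]{CGK}. Every segment of length $\gamma$ in $[-1,1]$ lies in one of $O(1/\gamma)$ fixed segments of length $2\gamma$. A gap below $\gamma$ at some point of $\cR$ thus has probability $O(qn^2\gamma/\epsilon^2)$. We choose $\gamma$, with $\log(1/\gamma)=O(L)$, so that this is at most $\epsilon/2$ and distinct points $r_j$ are at least $\gamma$ apart. From now on we assume that (\ref{eqn:gap}) holds.

Two more parameters $\sigma\le\gamma$ and $\delta\le\gamma/4$ will be fixed in the proof of Theorem~\ref{th:main}. They satisfy $\log(1/\sigma)=O(L)$ and $\ell=O(L^2)$. A real polynomial $\mu$ is \emph{clear} if $|\mu(r)-\lambda_i(r)|\ge\sigma$ for all $i$ and all $r\in\cR$. We write $\nu_\mu(r)$ for the number of eigenvalues below $\mu(r)$.

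\subsection{Operations on a projected problem}
Projection onto a subspace may create spurious interior eigenvalues. We avoid them by folding the spectrum, as in \cite{WZ}.

\begin{lemma}\label{lem:fold}
Let $\mu_1,\mu_2$ be clear, and let $r\in\cR$ satisfy $-2\le\mu_1(r)<\mu_2(r)\le2$. Let $\bP(r)$ be the spectral projector of $\bT(r)$ for the eigenvalues between these two values. Suppose that $\bV$ has orthonormal columns and $\|(\bI-\bV\bV^*)\bP(r)\|\le\theta\le\sigma^2/100$. Then
\begin{equation}\label{eqn:Q}
\bQ(r)=\bV^*(\bT(r)-\mu_1(r)\bI)(\bT(r)-\mu_2(r)\bI)\bV
\end{equation}
has norm at most 9, no eigenvalue in $(-\sigma^2/2,\sigma^2/2)$, and exactly $\nu_{\mu_2}(r)-\nu_{\mu_1}(r)$ negative eigenvalues. Its spectral projector $\bPi(r)$ for the negative eigenvalues satisfies $\|\bV\bPi(r)\bV^*-\bP(r)\|=O(\theta/\sigma^2)$.
\end{lemma}

\begin{proof}
We omit $r$. The matrix $\bR=(\bT-\mu_1\bI)(\bT-\mu_2\bI)$ has norm at most 9. It is at most $-\sigma^2$ on the range of $\bP$, and at least $\sigma^2$ on the complement. The ranges of $\bV\bV^*\bP$ and $\bP$ form an angle of at most $\arcsin\theta$. A unitary matrix within $2\theta$ of $\bI$ therefore maps the first onto the second \cite{DK}. Applying it to $\bV$ gives $\widehat\bV$ with orthonormal columns, whose range contains that of $\bP$, and with $\|\widehat\bV-\bV\|\le2\theta$.

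The matrix $\widehat\bV^*\bR\widehat\bV$ has no eigenvalue in $(-\sigma^2,\sigma^2)$, and its negative spectral projector is $\widehat\bV^*\bP\widehat\bV$. It differs from $\bQ$ by at most $36\theta$. Weyl's inequality and the $\sin\Theta$ theorem \cite{DK} give the claims.
\end{proof}

The grid may be far larger than $n$, so we must process it without visiting its points.

\begin{lemma}\label{lem:prim}
Let $\bQ(r)$ be a Hermitian matrix polynomial of order $k\le n$ and degree $O(\ell)$. Suppose that on $J\cap\cR$ it has norm at most 9 and no eigenvalue in $(-\sigma^2/2,\sigma^2/2)$. Then the following can be computed in $\tO(k^\omega)$ operations:

i) the number of negative eigenvalues of $\bQ(r)$, as a step function on $J\cap\cR$ with $O(k\ell)$ steps;

ii) the sum $\bG=\sum_{r\in J\cap\cR}\bPi(r)$ of its negative spectral projectors, with error at most $\delta^2/2$.
\end{lemma}

\begin{proof}
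(i) Let $\eta=\sigma^2/(4k)$, and compute $\det(\bQ(r)+\ii\eta\bI)=\chi_1(r)+\ii\chi_2(r)$, with $\chi_1,\chi_2$ real polynomials. A continuous argument of this determinant is $\sum_j\arg(\xi_j(r)+\ii\eta)$, where the $\xi_j$ are the eigenvalues of $\bQ$. On $J\cap\cR$ it is within $1/2$ of $\pi$ times the required count. Hence $\chi_1\ne0$ there, and the change in the count between two grid points is minus the Cauchy index of $\chi_2/\chi_1$ between them. In particular the count changes only across zeros of $\chi_1$.

Sturm sequences give both the number of these zeros and the Cauchy index \cite[Chapter XV]{Gan}. They cost $\tO(k^2)$ operations to construct, and $\tO(k)$ to evaluate by the recurrence with their quotients. Bisection over the grid locates all steps with $\tO(k)$ evaluations. One spectral decomposition gives the initial value.

(ii) Take $s$ from (\ref{eqn:sign}), now with $\varsigma$ a small constant times $\min\{\gamma,\sigma^2,\delta^2/q\}$. Choose $\alpha_1<\alpha_2$ midway between consecutive points $r_j$, so that they enclose exactly $J\cap\cR$. Put $w(r)=\frac12(s(r-\alpha_1)-s(r-\alpha_2))$. Each point of $\cR$ occurs twice among $r_0,\dots,r_{q-1}$, and $s$ is bounded on $\RR$. Therefore
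$$
\Big\|\bG-\frac14\sum_{j=0}^{q-1}w(r_j)\big(\bI-s(\bQ(r_j))\big)\Big\|=O(q\varsigma).
$$
By (\ref{eqn:sign}), the sum is a linear combination of $O(\ell^4)$ sums of the form
$$
\sum_{j=0}^{q-1}(r_j-\alpha')\bL(r_j)^{-1},\qquad
\bL(r)=((r-\alpha')^2+\eta'^2)(\bQ(r)\pm\ii\eta\bI),
$$
where $\eta,\eta'>0$, and $\bQ$ is replaced by zero for the terms coming from $\bI$.

With $r=(z+z^{-1})/2$, $\bL$ is the symbol of a banded block circulant matrix with $q$ block rows. The sum above is a linear combination of the blocks $(0,0)$, $(0,1)$ and $(1,0)$ of its inverse. The imaginary part of this circulant matrix is definite, and so are those of its principal submatrices and Schur complements.

Grouping a power of two of consecutive blocks, $O(\ell)$ in number and at least two, makes the matrix periodic block tridiagonal. We apply cyclic reduction \cite{BGN}, always keeping the first group. Each step eliminates every other group, costs $\tO(k^\omega)$ operations, and preserves both the structure and the retained part of the inverse. After $O(\log q)$ steps at most four groups remain, and we invert directly.
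\end{proof}

\subsection{The construction of the tiles}
Let $m$ be a power of two with $16\le m\le n$. Define tolerances by $\delta_n=\delta$ and $\delta_m=\Theta\delta_{2m}$, where $\Theta$ is a large constant times $\sqrt{nq}/\sigma^2$. We will have $\delta_{16}\le\sigma^2/100$.

A \emph{tile of width $m$} consists of a block $\{k+1,\dots,k+m\}$, where $m$ divides $k$, an interval $J$ that meets $\cR$, and the following data.
\begin{itemize}
\item Two clear polynomials $\mu_\pm$ of degree at most $c\ell$, called walls, such that on $J\cap\cR$
\begin{equation}\label{eqn:walls}
|\nu_{\mu_-}-(k-m)|\le m/8,\qquad|\nu_{\mu_+}-(k+2m)|\le m/8.
\end{equation}
If $k-m\le0$, the first condition is replaced by $\mu_-=-2$. If $k+2m\ge n$, the second is replaced by $\mu_+=2$.
\item A table of the steps of $\nu_{\mu_-}$ on $J\cap\cR$.
\item A matrix $\bV$ with at most $4c\ell m$ orthonormal columns, such that $\|(\bI-\bV\bV^*)\bP(r)\|\le\delta_m$ on $J\cap\cR$. Here $\bP(r)$ is the spectral projector for the eigenvalues between the walls.
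\end{itemize}
The root tile has $m=n$, $J=[-1,1)$, walls $\pm2$ and $\bV=\bI$. Every other tile has a parent of width $2m$, and its basis is the parent's basis times a small matrix $\bW$. We never form $\bV$. We store $\bW$, the matrix $\bV^*\bH\bV$, and the coefficients of $\bV^*\bT\bV$ and $\bV^*\bT^2\bV$. These suffice to form (\ref{eqn:Q}), and they are updated by products with $\bW$.

\begin{proposition}\label{prop:refine}
Consider a tile of width $2m\ge32$, one half $\{k+1,\dots,k+m\}$ of its block, and an interval $J$ that is contained in its interval and meets $\cR$. There is a procedure that either builds a tile of width $m$ for this half and $J$, or gives up. It tests $O(\ell^3)$ polynomials, each shifted by a new random constant, uniform in $[0,\gamma/8]$. If all of them are clear, then:

i) its output is a valid tile, whose table has $\tO(m)$ steps besides the $t$ steps of the parent's table in $J$;

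ii) it takes $\tO(m^\omega+t)$ operations;

iii) it gives up only if, for $h=m/16$, one of the at most 52 pairs $(a,J)$ with $\cB_a\subset(k-m-2h,k+2m+2h]$ is not regular.
\end{proposition}

\begin{proof}
Let $\widehat\mu_\pm$ and $\bV$ belong to the parent. If a wall of the new tile is prescribed to be $\pm2$, so is the corresponding wall of the parent. Any other wall has a target $j\in\{k-m,k+2m\}$ with $m\le j\le n-m$. The conditions on the parent give, on $J\cap\cR$,
\begin{equation}\label{eqn:margin}
\nu_{\widehat\mu_-}\le j-3m/4,\qquad\nu_{\widehat\mu_+}\ge j+3m/4.
\end{equation}
In particular the new walls will lie between the old ones.

\emph{Testing a wall.} Let $\mu$ be clear. We use Sturm sequences to check whether $\widehat\mu_-<\mu<\widehat\mu_+$ on $J\cap\cR$. If not, by (\ref{eqn:margin}) we have found a point where $|\nu_\mu-j|>m/8$, and we know the sign of $\nu_\mu-j$ there. Otherwise Lemmas~\ref{lem:fold} and \ref{lem:prim}(i) give $\nu_\mu-\nu_{\widehat\mu_-}$, and adding the parent's table gives $\nu_\mu$. Thus in $\tO(m^\omega+t)$ operations we either accept $\mu$, with its table, or find a violation and its sign.

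\emph{Finding a wall.} Suppose that $(j/h,J)$ is regular, and let $\mu_*$ be given by Theorem~\ref{th:structure}(i). Let ${\cal K}$ be the set of polynomials of degree at most $c\ell$ within $\gamma/4$ of $\mu_*$ on $J$. In the Chebyshev basis of $J$, this convex set contains a ball of radius $\gamma/O(\ell)$ and lies in a ball of radius $O(1)$ about zero. On $J\cap\cR$ its elements lie between $\lambda_{j-2h}+\gamma/2$ and $\lambda_{j+h}+\gamma/2$.

We run the ellipsoid method \cite{GLS}. At a center $\mu$, we test $\mu+\tau$ with $\tau$ random in $[0,\gamma/8]$. If $\nu_{\mu+\tau}(r)<j-2h$, then $\mu(r)\le\lambda_{j-2h}(r)$, so all elements of ${\cal K}$ exceed $\mu$ at $r$. If $\nu_{\mu+\tau}(r)>j+2h$, then $\mu(r)>\lambda_{j+h}(r)+7\gamma/8$, so all elements of ${\cal K}$ are below $\mu$ at $r$. Every rejection therefore gives a hyperplane separating the center from ${\cal K}$. There are $O(\ell)$ unknowns, and the logarithm of the ratio of the radii is $O(\ell)$. Hence a wall is accepted within $O(\ell^3)$ steps. We give up if this limit is exceeded.

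\emph{Finding the basis.} Apply Lemma~\ref{lem:fold} to the two new walls and the parent's basis. It gives $\|\bV\bPi(r)\bV^*-\bP(r)\|\le\theta'$ on $J\cap\cR$, where $\theta'$ is a fixed multiple of $\delta_{2m}/\sigma^2$. Put $\vartheta=q(\theta'+\sqrt n\,\delta)^2$. By Lemma~\ref{lem:prim}(ii), we can compute the spectral decomposition of a Hermitian matrix within $\vartheta$ of $\bG=\sum_r\bPi(r)$. Let $\bW$ contain its eigenvectors with eigenvalues above $2\vartheta$. We give up if there are more than $4c\ell m$ of them.

On the orthogonal complement of the range of $\bW$, the quadratic form of $\bG$ is at most $3\vartheta$. Since $\bPi(r)\preceq\bG$, we get $\|(\bI-\bW\bW^*)\bPi(r)\|\le\sqrt{3\vartheta}$. The basis $\bV\bW$ thus has error at most $\theta'+\sqrt{3\vartheta}\le\Theta\delta_{2m}$, as required.

Finally, suppose that all pairs in (iii) are regular. The sum of their subspaces has dimension at most $52c\ell h\le4c\ell m$. Its orthogonal projector $\bP_0$ satisfies $\|(\bI-\bP_0)\bP(r)\|\le\sqrt n\,\delta$. Since $\bV\bG\bV^*=\sum_r(\bV\bPi(r)\bV^*)^2$, it follows that
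$$
\|(\bI-\bP_0)\bV\bG\bV^*(\bI-\bP_0)\|\le\vartheta.
$$
By the minimax principle, $\bG$ has at most $4c\ell m$ eigenvalues above $\vartheta$, and we do not give up.
\end{proof}

In the following statement $n$, $\bT$ and $\bH$ refer again to the original data.

\begin{theorem}\label{th:main}
Let $\bT(r)$ be a Hermitian matrix polynomial of order $n$ and degree at most $p$, with $\|\bT(r)\|\le1$ on $[-1,1]$. Let $\bH\in\CC^{n\times n}$ and $0<\epsilon\le1/2$. A randomized algorithm builds, in $\tO(n^\omega)$ operations, a representation with $\tO(n^2)$ numbers, such that the following holds with probability at least $1-\epsilon$.

For every $r\in[-1,1]$, the representation defines $\widetilde\bLambda(r)={\rm diag}(\widetilde\lambda_1,\dots,\widetilde\lambda_n)$, with real increasing entries, and $\widetilde\bU(r)=[\widetilde\bu_1,\dots,\widetilde\bu_n]$. For some unitary $\bU(r)$,
\begin{equation}\label{eqn:back}
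\|\bT(r)-\bU(r)\widetilde\bLambda(r)\bU(r)^*\|\le\epsilon,\qquad\|\widetilde\bU(r)-\bU(r)\|\le\epsilon.
\end{equation}
Moreover:

i) given $r$ and $i$, the numbers $\widetilde\lambda_i$ and $\widetilde\bu_i^*\bH\widetilde\bu_i$ cost $\tO(1)$ operations;

ii) given $r$ and $\bb$, the vectors $\widetilde\bU(r)\bb$ and $\widetilde\bU(r)^*\bb$ cost $\tO(n^2)$ operations;

iii) $n$ such products, with $n$ values of $r$ and $n$ vectors given together, cost $\tO(n^\omega)$ operations.

Here $\tO$ hides a fixed power of $p+\log(n/\epsilon)$.
\end{theorem}

\begin{proof}
We prepare the data as above and start from the root. For each tile of width $2m\ge32$ and each half of its block, we apply Proposition~\ref{prop:refine} on the tile's interval. Whenever the procedure gives up, we bisect the interval and try again on the halves that meet $\cR$. This ends, because pairs with a single grid point are regular.

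\emph{Parameters.} We take $\delta$ to be a small constant times $\epsilon\gamma\sigma^2n^{-1}\Theta^{-\log_2n}$. Then $\ell=O(L\log(1/\sigma))$ and
\begin{equation}\label{eqn:final}
\sqrt n\,\delta_{16}/(\gamma\sigma^2)\le c_0\epsilon,
\end{equation}
with $c_0$ as small a constant as we wish. Each block and interval is attempted at most once, so $O(nq\ell^4)$ polynomials are tested. Conditionally on the past, each fails to be clear with probability at most $16nq\sigma/\gamma$. Hence we can choose $\sigma$, with $\log(1/\sigma)=O(L)$, so that all are clear with probability at least $1-\epsilon/2$. Together with (\ref{eqn:gap}), this gives the stated probability. We work on this event; outside it, the algorithm is stopped if it exceeds its budget.

\emph{Cost.} Let $N_m$ be the number of tiles of width $m$. By Theorem~\ref{th:structure} and Proposition~\ref{prop:refine}(iii), the procedure gives up $\tO((n/m)^2)$ times at this width. Thus
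$$
N_m\le2N_{2m}+\tO((n/m)^2),\qquad N_n=1.
$$
It follows that $N_m=\tO((n/m)^2)$, and the same bound holds for the number of attempts. The matrix work at width $m$ is therefore $\tO((n/m)^2m^\omega)\le\tO(n^\omega)$, and the matrices stored take $\tO(n^2)$ numbers.

Let $T_m$ be the total length of the tables at width $m$. Each step of a parent's table is inherited by at most two tiles, and is read in $O(\ell)$ attempts. Hence $T_m\le2T_{2m}+\tO(mN_m)$, so that $T_m=\tO(n^2/m)$, and the tables cost $\tO(n^2)$ operations. There are fewer than $\log_2n$ widths.

\emph{Eigenpairs.} Given $r$ and $i$, we round $r$ to $\cR$ and find by binary search the tile of width 16 that contains them. Its matrix (\ref{eqn:Q}) has order $O(\ell)$. We compute an orthonormal basis $\bY$ of its negative eigenspace, with error at most $\delta$. By Lemma~\ref{lem:fold}, $\bV\bY$ is within $O(\delta_{16}/\sigma^2)$ of an orthonormal basis of the range of $\bP(r)$.

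We then diagonalize $\bY^*\bV^*\bT(r)\bV\bY$, with error at most $\delta$, and take the eigenpair $(\lambda,\by)$ in position $i-\nu_{\mu_-}(r)$. By (\ref{eqn:gap}), $|\lambda-\lambda_i(r)|=O(\delta_{16}/\sigma^2)$, and $\bV\bY\by$ is within $O(\delta_{16}/(\gamma\sigma^2))$ of $\bx_i(r)$, up to a phase. We keep only the indices and coordinates of the original problem, and set $\widetilde\lambda_i=4\lambda$ and $\widetilde\bu_i=\bV\bY\by$. The perturbation and the rounding of $r$ contribute less than $\epsilon/2$ to the backward error, so (\ref{eqn:final}) gives (\ref{eqn:back}). As $\bV^*\bH\bV$ is stored, (i) follows.

\emph{Products.} The tiles containing a given grid point form a binary tree, with $n/m$ tiles of width $m$. To apply $\widetilde\bU(r)$, we combine the vectors $\bY\by$ at the leaves with the entries of $\bb$. We then move to the root, multiplying by the matrices $\bW$ and adding the results of siblings. The adjoint is applied in the reverse order. The cost is $\sum_m(n/m)\tO(m^2)=\tO(n^2)$, which is (ii).

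For (iii), we group by tile the $n^2/m$ products required at width $m$, and perform them $m$ at a time. This gives at most $N_m+n^2/m^2$ matrix products of cost $\tO(m^\omega)$ each.
\end{proof}

\section{The quasi-linear equation}\label{sec:appl}
For a pencil, the restriction to $[-1,1]$ is easily removed. Since $\bM+r\bN=r(\bN+r^{-1}\bM)$, we scale $\bM$ and $\bN$ to Frobenius norm $1/2$ and apply Theorem~\ref{th:main} twice, exchanging their roles. With $\epsilon$ divided by a constant times $\sqrt n$, the theorem then holds for all real $r$, with
\begin{equation}\label{eqn:rel}
\|\bM+r\bN-\bU(r)\widetilde\bLambda(r)\bU(r)^*\|\le\epsilon(\|\bM\|+|r|\,\|\bN\|)
\end{equation}
in place of the first bound in (\ref{eqn:back}).

\begin{corollary}\label{cor:ql}
Let $\bM,\bN$ be Hermitian of order $n$, and let $\bH$ be given. After $\tO(n^\omega)$ operations the following holds with probability at least $1-\epsilon$. For every real $r$, $\tO(n)$ operations give weights $w_i$ and the eigenvalues $\widetilde\lambda_i$ of a Hermitian matrix $\bM+r\bN+\bE$, with $\|\bE\|\le\epsilon(\|\bM\|+|r|\,\|\bN\|)$, such that
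$$
\Big|\sum_{i=1}^nw_i\psi(\widetilde\lambda_i)-\trace(\bH\psi(\bM+r\bN+\bE))\Big|
\le\epsilon\|\bH\|\max_i|\psi(\widetilde\lambda_i)|
$$
for every function $\psi$ defined at these eigenvalues. For $\bH=\bI$ one may take $w_i=1$, and the left-hand side is zero.
\end{corollary}

\begin{proof}
Use (\ref{eqn:rel}) with $\epsilon/(3n)$ in place of $\epsilon$. Set $\bM+r\bN+\bE=\bU\widetilde\bLambda\bU^*$ and $w_i=\widetilde\bu_i^*\bH\widetilde\bu_i$. The trace equals $\sum_i\psi(\widetilde\lambda_i)\bu_i^*\bH\bu_i$, where the $\bu_i$ are the columns of $\bU$, and $|w_i-\bu_i^*\bH\bu_i|\le\epsilon\|\bH\|/n$.
\end{proof}

If $\psi$ has Lipschitz constant $\beta$ on a segment containing both spectra, the effect of $\bE$ on the trace is at most $\beta\|\bH\|_F\|\bE\|_F$. Moreover, the residual of $\bX=\bM+r\bN$ in (\ref{eqn:main}) is $(f(\bX)-r)\bC$, so it can be monitored at the scalar level.

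The guarantee holds for all $r$ at once, and so applies to iterates chosen adaptively. Once $\bM$ and $\bN$ are known, $k$ evaluations of (\ref{eqn:scalar}) therefore take $\tO(n^\omega+kn)$ operations and $kn$ scalar values of $\psi$, instead of $k$ dense matrix functions. Nothing is gained when a handful of iterations suffices. The gain arises when searching the real line for several solutions, following solutions as $\psi$ changes, or running a slowly convergent iteration.

\subsection{An application to three-term linear equations}
Consider the equation
\begin{equation}\label{eqn:three}
\bM\bX+\bN\bX\bK_1+\bX\bK_2=\bD,
\end{equation}
with all matrices of order $n$. We assume that $\bM,\bN$ are Hermitian and that $\bK_1,\bK_2$ are upper triangular, with diagonal entries $\xi_j\in\RR$ and $\zeta_j\in\CC$, respectively. Any commuting pair $\bK_1,\bK_2$ with $\bK_1$ having real eigenvalues takes this form in a suitable orthonormal basis. No relation between $\bM$ and $\bN$ is required. Solving by columns, with one factorization per column, costs $O(n^{\omega+1})$ operations.

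\begin{corollary}
Let $\alpha=\|\bM\|+\|\bN\|\,\|\bK_1\|+\|\bK_2\|$. Suppose that the least singular value of each matrix $\bM+\xi_j\bN+\zeta_j\bI$ exceeds $\epsilon\alpha$. With probability at least $1-\epsilon$, one can compute in $\tO(n^3)$ operations a matrix $\widetilde\bX$ whose residual in (\ref{eqn:three}) has Frobenius norm at most $\epsilon\alpha\|\widetilde\bX\|_F$. If $\bK_1,\bK_2$ are diagonal, $\tO(n^\omega)$ operations suffice.
\end{corollary}

\begin{proof}
Column $j$ solves $(\bT+\zeta_j\bI)\bx=\bb$, where $\bT=\bM+\xi_j\bN$, and $\bb$ is obtained from $\bD$ and the previous columns in $O(n^2)$ operations. Use (\ref{eqn:rel}) with $\epsilon'$ a small constant times $\epsilon$. Then $\widetilde\bLambda+\zeta_j\bI$ is nonsingular, and we take
$$
\by=(\widetilde\bLambda+\zeta_j\bI)^{-1}\widetilde\bU^*\bb,\qquad\bx=\widetilde\bU\by.
$$
The residual of this column is $(\widetilde\bU\widetilde\bU^*-\bI)\bb+(\bT\widetilde\bU-\widetilde\bU\widetilde\bLambda)\by$. Its norm $\rho$ is $O(\epsilon')(\|\bb\|+\alpha\|\bx\|)$. Since $\|\bb\|\le\alpha\|\bx\|+\rho$, we obtain $\rho\le\epsilon\alpha\|\bx\|$. The costs follow from parts (ii) and (iii) of Theorem~\ref{th:main}; in the diagonal case the columns are independent.
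\end{proof}

\subsection{An application to two-parameter eigenvalue problems}
After a linear change of parameters and congruence transformations, a right definite two-parameter eigenvalue problem takes the form \cite{EN}
\begin{equation}\label{eqn:two}
(\bM_1+r\bN_1)\bx=\lambda\bx,\qquad(\bM_2+r\bN_2)\by=\lambda\by,
\end{equation}
with Hermitian coefficients and $\theta=\lambda_{\min}(\bN_1)-\lambda_{\max}(\bN_2)>0$. It has $n^2$ eigenvalues $(r,\lambda)$. The classical method solves an eigenvalue problem of order $n^2$. The method of \cite{EN} solves dense problems of order $n$ for each eigenvalue, at a total cost of about $n^{\omega+2}$ when the number of iterations is bounded.

\begin{corollary}
Let the four matrices in (\ref{eqn:two}) have order $n$ and norm at most one. With probability at least $1-\epsilon$, all $n^2$ eigenvalues can be computed to absolute accuracy $\epsilon$ in $n^\omega\log^{O(1)}(4n/(\epsilon\theta))$ operations.
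\end{corollary}

\begin{proof}
By Weyl's inequality, $\lambda_i(\bM_1+r\bN_1)-\lambda_j(\bM_2+r\bN_2)$ increases with $r$ at a rate of at least $\theta$. Its unique zero lies in $[-2/\theta,2/\theta]$, and these zeros give the $n^2$ eigenvalues. Build the representations of both pencils, with tolerance a small constant times $\epsilon\theta^2$ in (\ref{eqn:rel}). Each difference can then be evaluated in polylogarithmic time, with error at most $\epsilon\theta/8$. We bisect until the computed difference is at most $\epsilon\theta/8$ in modulus or the bracket has length at most $\epsilon/4$. In either case $r$ is found to accuracy $\epsilon/4$, and then $\lambda$ to accuracy $\epsilon$.
\end{proof}

\section{Conclusions}
Up to logarithmic factors, a Hermitian pencil can be diagonalized for all real parameter values at the known cost of diagonalizing one of its members. For Hermitian data, this reduces the iteration for the quasi-linear equation to scalar work after one preprocessing phase. It also gives nearly cubic methods for the three-term equations and two-parameter problems of section~\ref{sec:appl}.

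These are operation counts in exact arithmetic for dense matrices. We have not analyzed rounding errors or implemented the method, and the powers of the logarithm in our proof are large. Non-Hermitian pencils and the large sparse problems discussed in \cite{PS} are not covered.

\end{document}
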